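# Level-Wise Optimism for Hybrid Reinforcement Learning in Tabular MDPs with Shifted Transition Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning, an agent combines online episodes in a target MDP with data from a source MDP whose transitions lie within a known $\ell_1$ distance $\nu$. Existing guarantees are the smaller of an online bound and a source bound. We show that this minimum can be far from optimal, even when bias and coverage are uniform. Our algorithm, LEVEL-UCB-VI, takes the minimum separately on each level set of the next-state value. It thereby learns rare outcomes online and imports common outcomes from the source, and its regret is bounded by an infimal convolution of the two bounds. We prove nearly matching lower bounds for every value distribution in a one-step problem, and for multi-step sources without rare transitions. As consequences, the minimax regret over $K$ episodes can follow any power of $K$ between $1/2$ and $1$, and data too biased to reach a given accuracy alone can still reduce the online sample complexity by a factor $H\nu$, where $H$ is the horizon.

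## 1 Introduction

Interaction with the real environment is often the scarce resource in reinforcement learning (RL), while data from a simulator or an outdated system are plentiful. Hybrid RL tries to use both. When the source transitions are shifted, the learner must decide how far to trust them. A standard input to this decision is a bound $\nu$ on the $\ell_1$ distance between source and target transitions.

Wu et al. (2026) recently studied this problem in tabular MDPs. Following Cheung and Lyu (2024), their MIN-UCB-VI computes two upper confidence bounds on the expected next-state value and keeps the smaller. One uses online data only. The other pools in the source data and adds up to $H\nu$ for the bias. Their regret bound is likewise a minimum, and their lower bound shows that a minimum of this kind describes the worst source. This suggests discarding the source once its bias exceeds the desired accuracy.

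However, an $\ell_1$ bound constrains a whole distribution, and not only its mean. The penalty $H\nu$ pays for mass that might move to a next state of extreme value. If such states are very rare, $n$ online samples check them with error about $H/n$. What online data estimate slowly are the common, moderate fluctuations, and on these the source is only mildly biased. This leads to our question:

> *Can source and online data at the same state–action pair be worth much more together than the better of the two, and if so, how much?*

Our contributions are as follows.

- We propose LEVEL-UCB-VI, which needs the same inputs as MIN-UCB-VI. Its regret adapts to the best split of each value function into a bulk, charged to the source, and tails, charged to online data (Theorems 1 and 2). On a five-state instance it has regret $O(H\log(KH))$, whereas MIN-UCB-VI has regret $\sqrt K/2$ (Proposition 1).
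- We show that this split gives the minimax regret, up to logarithms, for every distribution of next-state values in a one-step problem (Theorems 3 and 5).
- We determine the minimax regret, up to logarithms and an additive $HS^2A$, for all sources whose nonzero transition probabilities are at least $p$ (Theorems 4 and 6). The known worst-case rate is the endpoint $p=1/H$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Worst source (Wu et al.) | $\min\{H\sqrt{SA/K},\,H^3\nu\}$ | $\min\{H\sqrt{SA/K},\,H^2\nu\}$ |
| Every instance | $\inf_{\text{splits}}\{\mathcal B+\sqrt{SA\mathcal V/K}\}$ | see next two rows |
| One step, value law $\mu$ | $\kappa_\mu+H\min\{\nu,\sqrt{\nu/\bar n}\}$ | same |
| Nonzero source probabilities $\ge p$ | $H\min\{\sqrt{SA/K},\ H\nu,\ \Lambda\nu+\sqrt{H\nu SA/K}\}$ | same |

**Table 1.** Regret per episode when the source is known and $H\nu\le1$, omitting logarithms and additive terms. Here $\Lambda=\min\{\sqrt{H/p},S/p\}$. The other quantities are defined in Section 4.

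## 2 Related Work

### 2.1 Online RL

Our regret analysis builds on variance-aware optimism (Zanette and Brunskill, 2019). From Zhang et al. (2021) we take monotone backups, a variance recursion and a count-doubling argument. Starting the analysis at the first suboptimal action follows Dann et al. (2021). Zhang et al. (2022) prove a horizon-free perturbation bound for stationary policies under multiplicative errors, and our Lemma 5 plays a similar role for optimal values. Bounding a mean by integrating a band for its distribution function goes back to Anderson (1969). Keramati et al. (2020) use optimistic distribution functions in risk-sensitive RL.

### 2.2 Hybrid RL and Hybrid Bandits

The closest work is Wu et al. (2026), which extends the bandit results of Cheung and Lyu (2024). Zhang and Sinclair (2026) treat linear mixture MDPs, and their guarantee is also a minimum of two bounds. Qu et al. (2025) show that a source at distance of order $\epsilon/H^2$ can be useless, and they obtain gains when shifted and unshifted pairs can be separated. Feng et al. (2019) use an approximate model to discard actions, given a generative model. These tabular gains come from treating different pairs differently. Ours arise within a single pair.

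### 2.3 Estimation from Contaminated Data

Clipping is classical in robust estimation (Huber, 1964; Lugosi and Mendelson, 2021), and our least favorable perturbation is in Huber's spirit. Trusted and untrusted samples are combined by Charikar et al. (2017) and Chaudhuri et al. (2025). Here the part that clipping removes is estimated from trusted data, inside an exploration algorithm.

## 3 Preliminaries

### 3.1 Notations

For a distribution $G$ and a function $\phi$, we write $G\phi$ for the mean and $\mathbb V_G(\phi)$ for the variance. The symbols $c,C,\lesssim,\asymp$ refer to universal constants. We set $L=4\log(2SAKH)$, and $\tilde O$ hides powers of $L$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

### 3.2 Hybrid RL in Tabular MDPs

The target MDP has $S$ states, $A\ge2$ actions, horizon $H\geq 2$, an initial distribution, known rewards $r(s,a)\in[0,1]$, and an unknown time-homogeneous kernel $P$. All values refer to the target. The gaps are $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and $\Delta_{\min}$ is the smallest positive gap.

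The source has kernel $P^{\rm src}$. For each pair the learner holds a fixed number $N_{s,a}$ of independent draws from $P^{\rm src}_{s,a}$. We allow $N_{s,a}=\infty$, meaning that the row is known.

### 3.3 Regret Minimization and Best Policy Identification

The learner plays policies $\pi^1,\dots,\pi^K$, and $\mathrm{Regret}(K)=\sum_k(V_1^*-V_1^{\pi^k})$. In best policy identification it then outputs a policy $\hat\pi$ and pays $V_1^*-V_1^{\hat\pi}$. A uniformly chosen $\pi^k$ has expected loss $\mathbb E[\mathrm{Regret}(K)]/K$. It therefore suffices to prove upper bounds for regret and lower bounds for identification.

### 3.4 Auxiliary Input: Bias Bound

As in Wu et al. (2026), the learner knows numbers $\nu(s,a)\ge\|P_{s,a}-P^{\rm src}_{s,a}\|_1$. In particular, the two rows differ by at most $\nu(s,a)/2$ on every event.

## 4 Algorithm and Theoretical Results

### 4.1 LEVEL-UCB-VI

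For an empirical frequency $y$ based on $m$ samples, define the upper confidence bound
$$u_m(y)=\sin^2\Big(\min\big\{\tfrac\pi2,\ \arcsin\sqrt y+\sqrt{L/m}\big\}\Big),$$
so that $u_0\equiv1$ and $u_\infty(y)=y$. Let $n^k_{s,a}$ and $\hat P^k_{s,a}$ be the online count and empirical row before episode $k$. Let $\hat P^{\rm src}_{s,a}$ be the empirical source row.

For $V$ with values in $[0,H]$ we have $P_{s,a}V=\int_0^HP_{s,a}(V>x)\,dx$. We take the minimum inside this integral:
$$U^k_{s,a}(V)=\int_0^H\min\Big\{u_{n^k_{s,a}}\big(\hat P^k_{s,a}(V>x)\big),\ \ u_{N_{s,a}}\big(\hat P^{\rm src}_{s,a}(V>x)\big)+\frac{\nu(s,a)}2\Big\}\,dx. \tag{1}$$

**Algorithm 1 (LEVEL-UCB-VI).** In each episode $k=1,\dots,K$:

1. Set $V^k_{H+1}=0$.
2. For $h=H,\dots,1$, set $Q^k_h(s,a)=\min\{H,\ r(s,a)+U^k_{s,a}(V^k_{h+1})\}$ and $V_h^k(s)=\max_aQ^k_h(s,a)$.
3. Play a deterministic greedy policy $\pi^k$ and update the counts.

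After one sort per stage, (1) takes $O(S)$ operations per pair.

At a level of probability $y$, the online error is about $\sqrt{y(1-y)/n}$, while a large source sample has error about $\nu$. The online branch thus wins roughly when $y(1-y)\le n\nu^2$. The small online sample handles the rare events, and the large source sample handles the common ones.

### 4.2 Instance-Dependent Regret Upper Bounds

A *split* assigns to each $(h,s,a)$ a closed interval $I\subseteq[0,H]$, called its *window*. Let $\psi$ be the projection onto $I$. The *bulk* is $g=\psi(V^*_{h+1})$ and the *tail* is $f=V^*_{h+1}-g$. Define
$$b_h(s,a)=\nu(s,a)\,|I|+\sqrt{\mathbb V_{P_{s,a}}(g)/N_{s,a}},\qquad v_h(s,a)=\mathbb V_{P_{s,a}}(f).$$
Let $\mathcal B$ and $\mathcal V$ be the largest expected sums of $b_h$ and of $v_h$ along a target trajectory, over all policies, starting steps and starting states. Let $Z\le SA$ be the number of pairs with $v_h(s,a)>0$ for some $h$. A split may depend on the true MDPs but not on the data. The algorithm does not use it.

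**Theorem 1.** *For every split, LEVEL-UCB-VI satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le\tilde O\big(K\mathcal B+\sqrt{ZK\mathcal V}+\Gamma\big),$$
*where $\Gamma=HS^2A$. If the source is known, one may instead take $\Gamma=HSA(1+SH\max_{s,a}\nu(s,a))$.*

**Remark 1.** The proof is in Appendix A. The windows $\{0\}$ and $[0,H]$ correspond to the two branches of MIN-UCB-VI. The first gives the online rate $H\sqrt{SAK}$, by Lemma 5. For uniform $\nu$ and $N$, the second gives $KH(H\nu+\sqrt{H/N})$. The gains below come from intermediate windows.

**Theorem 2.** *For every split with $CL\mathcal B\le\Delta_{\min}$,*
$$\mathbb E[\mathrm{Regret}(K)]\le\tilde O\big(Z\mathcal V/\Delta_{\min}+\Gamma\big).$$

**Remark 2.** The proof is also in Appendix A. Only the variance of the tails multiplies $1/\Delta_{\min}$. By comparison, the saving term of Wu et al. (2026, Theorem 2) vanishes at a pair once $H^3\nu(s,a)$ exceeds its gap.

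### 4.3 Regret Upper Bounds for Two Families of Sources

**One-step sources.** Let $\mathcal O\subset[0,H-1]$ be a finite set containing $0$ and $H-1$, and let $\mu$ be any distribution on $\mathcal O$. Each $x\in\mathcal O$ is an absorbing state with reward $x/(H-1)$ and bias bound zero. An episode starts in one of $J$ decision states, chosen uniformly, where all rewards are zero. In the source, which is known, every action leads from there to a draw from $\mu$.

The class $\mathcal C_\mu$ contains all targets whose decision rows are distributions on $\mathcal O$ within $\ell_1$ distance $\nu\in(0,1]$ of $\mu$. Put $\bar n=1+K/(JA)$ and define
$$\mathbb V_w=\min_{z\in\mathbb R}\ \mathbb E_{x\sim\mu}\big(|x-z|-\tfrac w2\big)_+^2,\qquad \kappa_\mu=\min_{w\ge0}\Big\{\nu w+\sqrt{\mathbb V_w/\bar n}\Big\},$$
$$\mathcal E_\mu=\kappa_\mu+H\min\big\{\nu,\sqrt{\nu/\bar n}\big\}.$$

**Theorem 3.** *On $\mathcal C_\mu$, LEVEL-UCB-VI has $\mathbb E[\mathrm{Regret}(K)]\le\tilde O(K\mathcal E_\mu)+1$.*

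**Remark 3.** The proof is in Appendix B. The second term of $\mathcal E_\mu$ accounts for extreme outcomes that the target may add to $\mu$.

**Sources without rare transitions.** Let $S\ge3$ and $1/H\le p\le1/5$, and suppose $\nu(s,a)=\nu$ and $N_{s,a}=N$ for all pairs. The class $\mathcal C_p$ contains all instances in which every nonzero *source* probability is at least $p$. The target is restricted only by the bias bound. Put $\Lambda=\min\{\sqrt{H/p},\,S/p\}$ and
$$\mathcal E_p=H\min\bigg\{1,\ \sqrt{\frac{SA}K},\ \ \Lambda\Big(\nu+\sqrt{\frac pN}\Big)+\min\Big\{H\nu,\sqrt{\frac{H\nu SA}{K}}\Big\}\bigg\}.$$

**Theorem 4.** *On $\mathcal C_p$, LEVEL-UCB-VI has $\mathbb E[\mathrm{Regret}(K)]\le\tilde O(K\mathcal E_p+\Gamma)$, without knowing $p$.*

**Remark 4.** The proof is in Appendix B. Gridworlds with a fixed slip probability have constant $p$. The proof also covers *targets* whose nonzero probabilities are at least $p$, with any source. For these it gives a split with $\mathcal V=0$ and $\mathcal B\le4H\Lambda(\nu+\sqrt{p/N})$, which can be useful even when $H\nu\gg1$.

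## 5 Lower Bound

### 5.1 A Lower Bound for MIN-UCB-VI

The advantage over MIN-UCB-VI is a property of the algorithms, and not only of their analyses.

**Proposition 1.** *For all $H\ge6$ and $K\ge1$ there is an instance with five states, two actions and a known source on which the following hold. LEVEL-UCB-VI has regret at most $2HL+1$. MIN-UCB-VI, with confidence parameter $\delta$ and bonus constants $c_1\ge2$, $c_2\ge10$, has regret $\sqrt K/2$ with probability at least $1-\delta$.*

The proof is in Appendix C.

### 5.2 Minimax Lower Bounds

**Theorem 5.** *For every $\mu$ and every algorithm, some target in $\mathcal C_\mu$ has $\mathbb E[V_1^*-V_1^{\hat\pi}]\ge c\,\mathcal E_\mu$. Hence the minimax regret is at least $cK\mathcal E_\mu$.*

**Remark 5.** The proof is in Appendix D. For an example, fix $\alpha>2$, $J=1$, $A=2$ and $H\geq 8$. Let $\mu$ put mass proportional to $2^{-\alpha j}$ at $\frac{H-1}2\pm2^j$, for $1\le2^j\le\frac{H-1}2$. Up to constants depending on $\alpha$, $\mathbb V_w$ is at most $(1+w)^{2-\alpha}$, and it has this order for $w\le H/8$.

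Suppose $\nu\le H^{-\alpha}$ and $H^{-\alpha}\le K\nu^2\le1$. The two terms of $\kappa_\mu$ balance at $w=(K\nu^2)^{-1/\alpha}$, and $\kappa_\mu$ dominates $\mathcal E_\mu$. The minimax regret is therefore
$$\tilde\Theta\big(\nu^{1-2/\alpha}K^{1-1/\alpha}\big).$$
Every exponent in $(1/2,1)$ thus occurs over arbitrarily long ranges of $K$. A minimum of the two usual bounds has only the exponents $1/2$ and $1$.

**Theorem 6.** *For every $K\ge0$ and every algorithm, some instance in $\mathcal C_p$ has $\mathbb E[V_1^*-V_1^{\hat\pi}]\ge c\,\mathcal E_p$. Hence the minimax regret is at least $cK\mathcal E_p$.*

**Remark 6.** The proof is in Appendix D. At $p=1/H$ we have $\Lambda=H$, and $K\mathcal E_p$ is the lower bound of Wu et al. (2026) for uniform counts, capped at $KH$.

For larger $p$ a new regime appears. Let $N=\infty$ and $\nu\le1/(SH)$, and take an accuracy $\epsilon$ between $\tilde O(H\Lambda\nu)$ and $cH^2\nu$. The source alone cannot reach $\epsilon$, by the case $K=0$. Online data alone need $\Omega(H^2SA/\epsilon^2)$ episodes, by the case $N=0$. With both, Theorems 4 and 6 show that the number of episodes required is
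$$\tilde\Theta\big(H\nu\cdot H^2SA/\epsilon^2\big).$$

## 6 Conclusion

Under an $\ell_1$ bias bound, source and online data are informative about different parts of the same transition. Comparing them level by level exploits this at almost no computational cost, and it is nearly minimax optimal on both families studied here. We do not claim that Theorem 1 is tight for each individual multi-step source, or that Theorem 2 and the term $\Gamma$ are optimal. A level-wise guarantee under single-policy coverage also remains open.

## Appendix A. Proof for the Instance-Dependent Regret Upper Bounds

**Lemma 1.** *The function $u_m$ is nondecreasing, and*
$$y\le u_m(y)\le y+2\sqrt{y(1-y)L/m}+L/m.$$
*If $\hat y$ is the mean of $m$ independent Bernoulli$(z)$ variables, then $\mathbb P(u_m(\hat y)<z)\le e^{-L}$.*

*Proof.* Monotonicity and the lower bound are immediate. For the upper bound, write $y=\sin^2\theta$ and use
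$$\sin^2(\theta+\beta)-\sin^2\theta=\sin\beta\,\sin(2\theta+\beta)\le\beta(\sin2\theta+\beta)\qquad\text{for }0\le\beta\le\tfrac\pi2-\theta.$$

Now let $\beta=\sqrt{L/m}$. The event $u_m(\hat y)<z$ requires $\beta<\arcsin\sqrt z$ and $\hat y<y_0:=\sin^2(\arcsin\sqrt z-\beta)$. By Chernoff's bound its probability is at most $e^{-m\,\mathrm{kl}(y_0,z)}$. By Jensen's inequality,
$$\mathrm{kl}(y_0,z)\ge-2\log\big(\sqrt{y_0z}+\sqrt{(1-y_0)(1-z)}\big)=-2\log\cos\beta\ge\beta^2.\qquad\blacksquare$$

**Good events.** Fix a split. For a pair $(s,a)$, a *branch* $(G,\hat G,m)$ is either $(P_{s,a},\hat P^k_{s,a},n^k_{s,a})$ or $(P^{\rm src}_{s,a},\hat P^{\rm src}_{s,a},N_{s,a})$. Let $\mathsf{Good}_k$ be the event that, for all pairs, all branches with $m\ge1$, all $h,x,s'$, and $\phi\in\{f,g\}$,
$$u_m\big(\hat G(V^*_{h+1}>x)\big)\ge G(V^*_{h+1}>x),\tag{2}$$
$$(\hat G-G)\phi\lesssim\sqrt{\frac{L\mathbb V_G(\phi)}m}+\frac{HL}m,\qquad \hat G(\phi-G\phi)^2\lesssim\mathbb V_G(\phi)+\frac{H^2L}m,\tag{3}$$
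$$|\hat G(s')-G(s')|\lesssim\sqrt{G(s')L/m}+L/m.\tag{4}$$
This event is determined before episode $k$.

View the successive online transitions from each pair as an i.i.d. sequence. For a fixed sample size, each one-sided inequality fails with probability at most $e^{-L}$, by Lemma 1 or Bernstein's inequality. Each $V^*_{h+1}$ has at most $S$ nonempty level sets, so there are at most $SA(KH+1)(HS+4H+2S)$ inequalities. Hence $\mathbb P(\mathsf{Good}_k^c)\le1/(KH)$, and failures contribute at most $1$ to the expected regret.

**Lemma 2 (Optimism).** *On $\mathsf{Good}_k$, the function $W_h=V^k_h-V^*_h$ takes values in $[0,H]$. If the source is known, then also $U^k_{s,a}(V)\le P_{s,a}V+H\nu(s,a)$ and $W_h\le H^2\max_{s,a}\nu(s,a)$.*

*Proof.* By (2) and the bias bound, both entries of the minimum in (1) at $V^*_{h+1}$ are at least $P_{s,a}(V^*_{h+1}>x)$. Since $U^k_{s,a}$ is monotone in $V$, backward induction gives $Q^k_h\ge Q^*_h$.

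For a known source, the second entry gives $U^k_{s,a}(V)\le P^{\rm src}_{s,a}V+H\nu(s,a)/2\le P_{s,a}V+H\nu(s,a)$. Another backward induction gives the bound on $W_h$. $\blacksquare$

In the next two lemmas we work on $\mathsf{Good}_k$, fix $(h,s,a)$ with $n=n^k_{s,a}\ge1$, and drop these indices. Write $V=V^k_{h+1}$, $V^*=V^*_{h+1}$ and $W=V-V^*$. Let $\omega$ bound $W$ on the supports of $P$ and $P^{\rm src}$.

**Lemma 3 (One branch).** *Take a branch with $m\ge n$ and a measurable $\mathcal X\subseteq[0,H]$, and put $\tilde\phi=\int_{\mathcal X}\mathbb 1\{V>x\}\,dx$. Suppose that $\tilde\phi=\phi+\xi+\text{constant}$, where $\phi\in\{f,g\}$ and $|\xi|\le\omega$ on the support of $G$. Then*
$$\int_{\mathcal X}u_m\big(\hat G(V>x)\big)dx-G\tilde\phi\ \lesssim\ L\sqrt{\frac{\mathbb V_G(\phi)}m}+L\sqrt{\frac{S\,G\xi^2}m}+\frac{L^2(H+S\omega)}n.$$

*Proof.* Put $y_x=\hat G(V>x)$. By Lemma 1, the left side is at most
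$$(\hat G-G)(\phi+\xi)+2\sqrt{L/m}\int_{\mathcal X}\sqrt{y_x(1-y_x)}\,dx+HL/m.\tag{5}$$

We first bound the integral. Levels with $\min\{y_x,1-y_x\}\le1/(KH)$ contribute at most $H/\sqrt{KH}\le H/\sqrt n$. Partition the other levels by whether $y_x\le1/2$, and by the integer $i\ge1$ with $\min\{y_x,1-y_x\}\in(2^{-i-1},2^{-i}]$. This gives at most $2L$ classes $\mathcal X_j$, with indices $i_j$.

The level sets are nested, so
$$\mathbb V_{\hat G}(\tilde\phi)=\iint_{\mathcal X^2}\min\{y_x,y_{x'}\}\big(1-\max\{y_x,y_{x'}\}\big)\,dx\,dx'\ \ge\ \sum_j2^{-i_j-2}|\mathcal X_j|^2.$$
By Cauchy–Schwarz, the classes contribute at most $\sum_j2^{-i_j/2}|\mathcal X_j|\le\sqrt{8L\,\mathbb V_{\hat G}(\tilde\phi)}$.

Next, (4) and Cauchy–Schwarz give
$$(\hat G-G)\xi\lesssim\sqrt{SL\,G\xi^2/m}+S\omega L/m,\qquad \hat G\xi^2\lesssim G\xi^2+S\omega^2L/m.$$
Together with (3), the second bound gives
$$\mathbb V_{\hat G}(\tilde\phi)\lesssim\mathbb V_G(\phi)+G\xi^2+(H^2+S\omega^2)L/m.$$
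Substitute these estimates and the first part of (3) into (5), and use $m\ge n$. $\blacksquare$

**Lemma 4 (Surplus).** *The surplus $e=Q^k_h(s,a)-r(s,a)-PV$ satisfies*
$$e\ \lesssim\ L\,b_h(s,a)+L\sqrt{\frac{v_h(s,a)}n}+L\sqrt{\frac{S\,\mathbb V_P(W)}n}+\frac{L^2(H+S\omega)}n.$$

*Proof.* Let $w=|I|$. Shift the window by $\zeta=PW\geq 0$, setting $\mathcal X=(I+\zeta)\cap[0,H]$. Put $\tilde g=\int_{\mathcal X}\mathbb 1\{V>x\}dx$ and $\tilde f=V-\tilde g$. Up to additive constants,
$$\tilde g=\psi(V-\zeta),\qquad\tilde f=(\mathrm{id}-\psi)(V-\zeta).$$
Both $\psi$ and $\mathrm{id}-\psi$ are 1-Lipschitz. Hence $\tilde g$ and $\tilde f$ have the form required in Lemma 3, with $\phi=g$ and $\phi=f$ respectively, and with $|\xi|\le|W-\zeta|\le\omega$. In particular $P\xi^2\le\mathbb V_P(W)$. For $\tilde g$ we also have $|\xi|\le w$.

Outside $\mathcal X$, bound the minimum in (1) by the online branch and apply Lemma 3 to $\tilde f$. If $N<n$, do the same on $\mathcal X$, noting that $\sqrt{\mathbb V_P(g)/n}\le b_h(s,a)$.

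If $N\ge n$, use the source branch on $\mathcal X$. Its bias term integrates to at most $\nu w/2$, and the bias bound gives
$$P^{\rm src}\tilde g\le P\tilde g+\tfrac{\nu w}2,\qquad\mathbb V_{P^{\rm src}}(g)\le\mathbb V_P(g)+\nu w^2,\qquad P^{\rm src}\xi^2\le\mathbb V_P(W)+\nu w\omega.$$
The extra terms that these produce in Lemma 3 satisfy
$$\sqrt{\nu w^2/N}\le\nu w+H/n,\qquad\sqrt{S\nu w\omega/N}\le\nu w+S\omega/n.$$
In both cases, adding the two parts and using $P\tilde f+P\tilde g=PV$ proves the claim. $\blacksquare$

**Proof of Theorems 1 and 2.** In episode $k$, let $\tau$ be the first step with a positive gap. Let $\sigma$ be the first step $h\ge\tau$ at which the number of visits to $(s_h,a_h)$ in this episode, including step $h$, exceeds $n^k_{s_h,a_h}$. Each equals $H+1$ if there is no such step. Write $\sum'$ for the sum over $\tau\le h<\sigma$.

*Counting.* If $\sigma\le H$, some count grows from $n$ to at least $2n+1$. This happens in at most $SAL$ episodes. Within $\sum'$, a pair with count $n$ occurs $m\le n$ times, and $m/n\le\log_2(1+m/n)$. Summing over episodes, every pair satisfies
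$$\sum_k{\sum}'\ \frac{\mathbb 1\{(s_h,a_h)=(s,a)\}}{n^k_{s,a}}\le L.\tag{6}$$

*One episode.* Condition on the past and assume $\mathsf{Good}_k$. Let $\omega\le H$ be a uniform bound on $W$ from Lemma 2. Along the trajectory,
$$\Delta_h=e_h+PW_{h+1}-W_h(s_h).$$
The gaps before $\tau$ vanish, and the expected sum of the gaps from $\sigma$ on is at most $H\,\mathbb P(\sigma\le H)$. Telescoping between the two stopping times gives
$$V_1^*-V_1^{\pi^k}=\mathbb E\sum_h\Delta_h\le\mathbb E{\sum}'(e_h)_++2H\,\mathbb P(\sigma\le H).\tag{7}$$
The same identity gives $W_h(s_h)^2-(PW_{h+1})^2\le2\omega(e_h)_+$. Telescoping the squares,
$$\mathbb E{\sum}'\,\mathbb V_P(W_{h+1})\le\omega^2\,\mathbb P(\sigma\le H)+2\omega\,\mathbb E{\sum}'(e_h)_+.\tag{8}$$
By the Markov property at $\tau$, we also have $\mathbb E\sum'b_h\le\mathcal B\,\mathbb P(\tau\le H)$ and $\mathbb E\sum'v_h\le\mathcal V\,\mathbb P(\tau\le H)$.

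*All episodes.* Let $K_-$ be the expected number of episodes with $\tau\le H$. Let $X=\mathbb E\sum_k\mathbb 1\{\mathsf{Good}_k\}\sum'(e_h)_+$, which is finite. Lemma 4, Cauchy–Schwarz, (6) and (8) yield
$$X\lesssim LK_-\mathcal B+L\sqrt{ZL\,K_-\mathcal V}+L\sqrt{S^2AL\,(\omega^2SAL+2\omega X)}+L^3(H+S\omega)SA.$$
Absorb the term containing $\sqrt X$ by the AM–GM inequality, and apply (7). With $R=\mathbb E[\mathrm{Regret}(K)]$, we obtain
$$R\lesssim LK_-\mathcal B+L^{3/2}\sqrt{ZK_-\mathcal V}+L^3(H+S\omega)SA.\tag{9}$$

Theorem 1 follows from $K_-\le K$ and Lemma 2. For Theorem 2, use $K_-\le R/\Delta_{\min}$. The hypothesis makes the first term of (9), with its constant, at most $R/2$. Solving the remaining quadratic inequality in $\sqrt R$ finishes the proof. $\blacksquare$

## Appendix B. Proof for the Upper Bounds on the Two Families

**Proof of Theorem 3.** At an absorbing state the row is known, deterministic and unbiased, so (1) is exact. Thus $W_2=0$ on $\mathcal O$, and Lemma 4 applies at step 1 with $\omega=0$. By optimism, the gap of the chosen action is at most its surplus $e$.

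Take $w$ and $z\in[0,H-1]$ attaining $\kappa_\mu$, and use the window $[z-\frac w2,z+\frac w2]\cap[0,H]$. Then $b_1\le\nu w$ and $v_1\le Pf^2\le\mathbb V_w+\nu H^2$. Lemma 2 gives $e\le H\nu$, and $\min\{H\nu,H/n\}\le H\sqrt{\nu/n}$. So for every count $n\ge0$,
$$e\lesssim L^2\Big(\nu w+\sqrt{(\mathbb V_w+\nu H^2)/(n+1)}\Big).$$
The sum of $(n+1)^{-1/2}$ over the episodes is at most $\min\{K,2\sqrt{JAK}\}\le3K/\sqrt{\bar n}$. The regret on the good events is therefore at most $CL^2K(\kappa_\mu+H\sqrt{\nu/\bar n})$. It is also at most $KH\nu$, and the theorem follows. $\blacksquare$

The first bound of the next lemma is standard. The second is a discrete version of Tanaka's local-time argument.

**Lemma 5.** *Let $D_h=P_{s_h,a_h}|V^*_{h+1}-V^*_{h+1}(s_h)|$. For every policy, starting step and starting state,*
$$\mathbb E\sum_h\mathbb V_{P_{s_h,a_h}}(V^*_{h+1})\le2H^2,\qquad\mathbb E\sum_hD_h\le2SH.$$

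*Proof.* Put $\rho_h=V^*_h(s_h)-PV^*_{h+1}\ge0$. Telescoping gives $\mathbb E\sum_h\rho_h\le H$. The expected sum of the variances is at most
$$\mathbb E\sum_h\big(V_h^*(s_h)^2-(PV^*_{h+1})^2\big)\le2H\,\mathbb E\sum_h\rho_h\le 2H^2.$$

For the second bound, fix a state $z$. Put $Y_h=V^*_h(s_h)-V^*_h(z)$ and $d_h=V^*_h(z)-V^*_{h+1}(z)$. The MDP is time-homogeneous with nonnegative rewards, so $d_h\ge0$ and $\sum_hd_h\le H$.

Let $\mathbb E_h$ denote expectation given the history up to $(s_h,a_h)$. Then $\mathbb E_hY_{h+1}=Y_h-\rho_h+d_h$. If $s_h=z$, then $Y_h=0$ and $\mathbb E_h|Y_{h+1}|=D_h$. Using Jensen's inequality when $s_h\ne z$, we get
$$\mathbb E_h|Y_{h+1}|-|Y_h|\ge\mathbb 1\{s_h=z\}D_h-\rho_h-d_h.$$
Since $Y_{H+1}=0$, summing over $h$ gives $\mathbb E\sum_h\mathbb 1\{s_h=z\}D_h\le2H$. Now sum over $z$. $\blacksquare$

**Proof of Theorem 4.** The regret is at most $KH$. The windows $\{0\}$ give $\tilde O(H\sqrt{SAK}+\Gamma)$, by Theorem 1 and Lemma 5. It remains to obtain the third entry of $\mathcal E_p$. Since $\Lambda p\ge1$, we may assume $\nu\le p$.

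At $(h,s,a)$, take the smallest window containing the values of $V^*=V^*_{h+1}$ on the support of $P^{\rm src}_{s,a}$, and let $w$ be its length. The tail $f$ vanishes on that support. Hence $v_h\le H^2\nu$ and $\mathcal V\le H^3\nu$.

Each endpoint of the window has target probability at least $p-\nu/2\ge p/2$. Therefore
$$D_h\ge pw/2,\qquad\mathbb V_P(V^*)\ge pw^2/4.$$
Since $\psi$ is 1-Lipschitz with range of length $w$,
$$\mathbb V_P(g)\le\min\{\mathbb V_P(V^*),\,wD_h\}\le\min\{\mathbb V_P(V^*),\,2D_h^2/p\}.$$
Combining these bounds,
$$b_h\le2\big(\nu+\sqrt{p/N}\big)\min\Big\{D_h/p,\ \sqrt{\mathbb V_P(V^*)/p}\Big\}.$$
Lemma 5 and Cauchy–Schwarz give $\mathcal B\le4H\Lambda(\nu+\sqrt{p/N})$. Theorem 1 now bounds the regret by
$$\tilde O\Big(KH\Lambda\big(\nu+\sqrt{p/N}\big)+H\sqrt{H\nu SAK}+\Gamma\Big).$$
Finally, $H\sqrt{H\nu SAK}\le KH^2\nu+HSA$, which gives the inner minimum of $\mathcal E_p$.

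For Remark 4, use the support of $P_{s,a}$ instead. Then $v_h=0$, and the endpoints have probability at least $p$ for every $\nu$. $\blacksquare$

## Appendix C. Proof for the Lower Bound on MIN-UCB-VI

**Hard instance.** Let $\Delta=1/(2\sqrt K)$. There is an initial state with reward zero. There are also four absorbing states, whose values at step 2 are $0$, $2$, $1+\Delta$ and $H-1$. Action 1 leads to the value $1+\Delta$. Action 2 leads to $0$ or $2$ with equal probability, so its gap is $\Delta$. The source equals the target and is known. The bias bound is $\nu=\Delta/2$ for action 2 at the initial state, and zero elsewhere.

Both algorithms are exact at the pairs with zero bias bound. So both give action 1 the index $1+\Delta$.

**LEVEL-UCB-VI.** For action 2, use the source branch for $x<2$ and the online branch for $x\ge2$. Its index is then at most $1+\nu+HL/n$. It is played only while $n\le2HL/\Delta$, so the regret is at most $2HL+\Delta$.

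**MIN-UCB-VI.** With a known source, the pooled index of action 2 is $1+H\nu>1+\Delta$. The unreachable state of value $H-1$ keeps this inequality true even if $H\nu$ is replaced by $\nu/2$ times the span of the values.

The online index is $H$ before the first play. After $n\ge1$ plays, put $\beta=\sqrt{\log(SAKH/\delta)/n}\ge1/\sqrt K$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical mean deviates from $1$ by some $z\le\sqrt2\beta$, for all $n\le K$. The empirical standard deviation is $\sqrt{1-z^2}\ge1-z$. Before truncation at $H$, the online index is thus at least
$$1-\sqrt2\beta+2\beta(1-\sqrt2\beta)+10H\beta^2\ \ge\ 1+(2-\sqrt2)\beta\ >\ 1+\Delta.$$
Action 2 is therefore played in every episode, and the regret is $K\Delta=\sqrt K/2$. $\blacksquare$

## Appendix D. Proof for the Minimax Lower Bounds

We use the standard device of hiding one special action at each state (see, e.g., Domingues et al., 2021). Consider $J$ blocks of $m$ decision states. An episode starts in a uniformly chosen block and visits no other block. At each decision state $s$, all actions share a default row, except for a special action $a^*(s)$. The special actions are independent and uniform. We assume the following, also when a special action is removed:

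- The KL divergence from the default target row to the special one is at most $\iota$.
- The KL divergence from the law of the source data without a special action at $s$ to their law with it is at most $\iota'$.
- From any history and under any policy, the expected number of present and future visits to a given decision state is at most $t$.

Run $\hat\pi$ for one test episode. Let $T$ count its steps $h\le H/2$ at decision states, and let $T^-$ count those among them that use a default action.

**Lemma 6.** *With $\eta=\iota'+(K/J+1)\,t\iota/A$, we have $\mathbb ET^-\ge\frac12\mathbb ET-mt\sqrt{2\eta}$.*

*Proof.* Fix $s$ and the special actions elsewhere, and condition on the test episode starting in the block of $s$. Let $\mathbb P_a$ be the law of the whole experiment when $a^*(s)=a$. Let $\mathbb P_0$ be its law when $s$ has no special action. The expected number of visits to $s$ is at most $(K/J+1)t$, so the chain rule gives $\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\eta$.

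Let $T_s$ and $T_{s,a}$ be the contributions of $s$ and of $(s,a)$ to $T$. Bounding $T_s^2$ by twice the sum, over visits, of the number of remaining visits gives $\mathbb ET_s^2\le2t^2$ under each law.

Put $F_a=T_s/2-T_{s,a}$. Then $|F_a|\le T_s/2$, and $\sum_aF_a\ge0$ because $A\ge2$. By Cauchy–Schwarz, and since squared Hellinger distance is at most KL divergence,
$$|\mathbb E_aF_a-\mathbb E_0F_a|\le\sqrt{2(\mathbb E_aF_a^2+\mathbb E_0F_a^2)}\ \big\|\sqrt{\mathbb P_a}-\sqrt{\mathbb P_0}\big\|_2\le t\sqrt{2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}.$$
Hence $\frac1A\sum_a\mathbb E_aF_a\ge-t\sqrt{2\eta}$. Multiply by the probability $1/J$ of the conditioning, average over the other special actions, and sum over the $Jm$ states. This proves the claim, because $T^--T/2=\sum_s(T_s/2-T_{s,a^*(s)})$. $\blacksquare$

The next lemma constructs a perturbation whose gain is the cost of the best split.

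**Lemma 7.** *There is a function $\varphi$ on $\mathcal O$ with*
$$\mu\varphi=0,\qquad|\varphi|\le\tfrac12,\qquad\mu|\varphi|\le\nu,\qquad\mu\varphi^2\le\frac1{\bar n},\qquad\mathbb E_{x\sim\mu}[x\varphi(x)]\ge\frac{\kappa_\mu}2-\frac{2H}{\bar n}.$$

*Proof.* For $z\in\mathbb R$ and $w\ge0$, put
$$f(x)=\mathrm{sign}(x-z)\big(|x-z|-\tfrac w2\big)_+,\qquad D=\sqrt{\mu f^2/\bar n+4H^2/\bar n^2}.$$
The function $\nu w/2+D$ is continuously differentiable in $(z,w)$. It has a global minimizer with $z\in[0,H-1]$. At this minimizer, set $\varphi=f/(\bar nD)$.

Since $\bar nD\ge2H$, we have $|\varphi|\le1/2$. Since $\mu f^2\le\bar nD^2$, we have $\mu\varphi^2\le1/\bar n$. Stationarity in $z$ gives $\mu\varphi=0$. The derivative in $w$ is $(\nu-\mu|\varphi|)/2$, so $\mu|\varphi|\le\nu$, with equality if $w>0$.

Finally, $(x-z)f=f^2+\frac w2|f|$, and therefore
$$\mathbb E_\mu[x\varphi]=\frac{\mu f^2}{\bar nD}+\frac{\nu w}2=D-\frac{4H^2}{\bar n^2D}+\frac{\nu w}2\ge\frac{\kappa_\mu}2-\frac{2H}{\bar n}.\qquad\blacksquare$$

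**Proof of Theorem 5.** Here $m=t=T=1$, $\iota'=0$ and $\eta\le\bar n\iota$. If $\bar n\iota\le1/32$, Lemma 6 shows that the expected loss is at least a quarter of the special action's advantage. We use two constructions.

*First construction.* The default row is $\mu$, and the special row is $(1+\varphi/6)\mu$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\iota\le1/(36\bar n)$. The loss is at least $(\kappa_\mu/2-2H/\bar n)/24$.

*Second construction.* The default row is $(1-\frac\nu2)\mu+\frac\nu4(\delta_0+\delta_{H-1})$. The special row moves mass $\gamma=\frac1{20}\min\{\nu,\sqrt{\nu/\bar n}\}$ from $0$ to $H-1$. Both rows are within $\nu$ of $\mu$. Bounding KL by $\chi^2$ gives $\iota\le12\gamma^2/\nu\le1/(32\bar n)$. The loss is at least $(H-1)\gamma/4$.

If $\bar n\nu\le1$, the second bound is of order $H\nu\ge\kappa_\mu$. Otherwise it is at least $cH/\bar n$, which compensates for the negative term in the first bound. In both cases the larger bound is at least $c\,\mathcal E_\mu$. $\blacksquare$

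**Proof of Theorem 6.**

*Hard instances.* Fix an even $M\ge2$, a rate $0<q\le2/5$ and a drift $0<\gamma\le q/(4M)$. Each block is a path with interior positions $1,\dots,M-1$, which are its decision states. All paths share the absorbing ends $0$ and $M$. There are $J=\lfloor(S-2)/(M-1)\rfloor$ paths, and leftover states are absorbing and unreachable. Our choices of $M$ will ensure $J\ge1$, and hence $J\ge S/(6M)$.

An episode starts at the midpoint of a path. A default action moves up or down with probability $q$ each. The special action moves up with probability $q+\gamma$ and down with probability $q-\gamma$. Otherwise the position stays the same. With $\lambda=(q-\gamma)/(q+\gamma)$, the reward at position $i$ is
$$r(i)=\frac{1-\lambda^i}{1-\lambda^M}.$$

*Gaps.* The reward is increasing, and the special action preserves its mean. Hence $V^*_h(i)=(H-h+1)r(i)$. The increments of $r$ are at least $\lambda^M/M\ge1/(2M)$. A default action at a step $h\le H/2$ therefore has gap
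$$(H-h)\,\gamma\,\big(r(i+1)-r(i-1)\big)\ge\frac{H\gamma}{2M}.\tag{10}$$

*Visits.* Let $X$ be the position. Under any policy, $X(M-X)$ has drift at most $2\gamma M-2q\le-q$ at interior steps. So their expected number is at most $M^2/(4q)$. For an interior $i$, the quantity $|X-i|$ has drift $2q$ at $i$, and at least $-2\gamma$ at other interior positions. The expected number of visits to $i$ is thus at most
$$\frac1{2q}\Big(M+2\gamma\cdot\frac{M^2}{4q}\Big)\le\frac Mq.$$
We may therefore take $t=\min\{H,M/q\}$.

Also, $(X-M/2)^2$ has drift at most $3q$. Absorption within $j$ transitions thus has probability at most $12qj/M^2$, and
$$\mathbb ET\ge\tfrac12\min\big\{\lfloor H/2\rfloor,\ M^2/(24q)\big\}.$$
Both choices below satisfy $Mt\le2\min\{H,M^2/q\}$, so $\mathbb ET\ge cMt$.

Finally, $\iota=-q\log(1-\gamma^2/q^2)\le2\gamma^2/q$. By Lemma 6 and (10), whenever $\eta$ is below a universal constant,
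$$\mathbb E[V_1^*-V_1^{\hat\pi}]\ge cH\gamma t.\tag{11}$$
In what follows, $c_0$ is a small constant. A case in which $\gamma=0$ needs no proof.

*Case 1: rare transitions absent from the source.* Take $M=2$ and $q=\min\{\nu/4,1/H\}$, so that $t=H$. In the source, every action stays in place. The $\ell_1$ distance is $4q\le\nu$, and $\iota'=0$. Set
$$\gamma=c_0\min\big\{q,\sqrt{qSA/(KH)}\big\}.$$
Then $\eta\lesssim c_0^2$, and (11) gives the lower bound
$$cH\min\Big\{1,\ \sqrt{SA/K},\ H\nu,\ \sqrt{H\nu SA/K}\Big\}.$$

*Case 2: common transitions.* Take $q=2p$ and $M=2\lfloor\min\{\sqrt{Hp},S/3\}\rfloor$. Then $M^2/q\le2H$ and $t=M/q\asymp\Lambda$. Set
$$\gamma=c_0\min\Big\{\frac1t,\ \frac1t\sqrt{\frac{SA}K},\ \nu+\sqrt{\frac pN}\Big\}.$$
The source has the same special actions, with drift $\gamma'=(\gamma-\nu/2)_+\le c_0\sqrt{p/N}$. The $\ell_1$ distance is $2(\gamma-\gamma')\le\nu$. The nonzero source probabilities are at least $\min\{q-\gamma,\,1-2q\}\ge p$, so the instance lies in $\mathcal C_p$.

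We have $\iota'\le2N\gamma'^2/q\le c_0^2$ for finite $N$, and $\iota'=0$ for $N=\infty$. Consequently,
$$\eta\lesssim c_0^2+t^2\gamma^2\Big(1+\frac K{SA}\Big)\lesssim c_0^2.$$
Now (11) gives the lower bound
$$cH\min\Big\{1,\ \sqrt{SA/K},\ \Lambda\big(\nu+\sqrt{p/N}\big)\Big\}.$$

The larger of the bounds from the two cases is at least a constant times $\mathcal E_p$. $\blacksquare$

## References

- T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.*, 1969.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- S. Chaudhuri, J. Li, T. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.
- W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.
- C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021.
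- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- F. Feng, W. Yin, L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.
- P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- R. Keramati, C. Dann, A. Tamkin, E. Brunskill. Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*, 2020.
- G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.
- C. Qu, L. Shi, K. Panaganti, P. You, A. Wierman. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. *AISTATS*, 2025.
- Z. Wu, R. Zheng, J. Zuo, Z. Xu, F. Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
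- A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Zhongjun Zhang, S. R. Sinclair. Offline–online reinforcement learning for linear mixture MDPs. arXiv:2604.11994, 2026.
- Zihan Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Zihan Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
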